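# WHEN CAN AN INTEGER PROGRAM BE PUT INTO BOUNDING FORM?

Claude

*Autonomous unpublished manuscript*

**Form of the Problem.** We consider the program

$$(1)\qquad \text{Minimize } wb+b_0\quad\text{subject to } wA\ge c,\quad w \text{ integer},$$

where $w$ is a $1\times m$ vector, $A$ is an $m\times n$ matrix, and all data are integers. Any nonnegativity restrictions are counted among the columns of $A$. If $R$ is unimodular, that is, integral with determinant $\pm1$, the substitution $w=zR$ replaces $b$ and $A$ by $Rb$ and $RA$. Up to reindexing, these substitutions are the products of Glover's elemental transformations [10, Lemma 2].

Glover's bound escalation method satisfies, in one pass, all constraints whose columns have a single positive entry. Such columns make up a *bounding form*. He advises gathering as many columns as possible into the form, and he calls for theorems on when such forms exist.

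Call a nonsingular matrix $R$ a *bounding transformation* if $Rb\ge0$ and no column of $RA$ has more than one positive entry. We ask whether one can tell, from $b$ and $A$, that a unimodular bounding transformation exists.

It is not obvious that any algorithm can do so. The sign conditions are linear, but unimodularity is a Diophantine equation of degree $m$ in $m^2$ unknowns. We prove the following.

1. Every sign pattern of $(Rb\;\;RA)$ that is produced by a unimodular $R$ is produced by one whose entries have $O(m^4\log(2m\Delta))$ binary digits. Here $\Delta\ge1$ bounds the entries of $b$ and $A$ in absolute value. This follows from an exact criterion for the attainable patterns (Theorem 1).

2. The existence of a unimodular bounding transformation is NP-complete, even when a rational one of determinant 1 is supplied. For fixed $m$ it can be decided in polynomial time (Theorems 2 and 3).

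3. Suppose $(b\;\;A)$ has rank $m\ge3$. A unimodular bounding transformation always exists for $n\le m$, which is essentially known. It exists for $n=m+1$ if the columns of $(b\;\;A)$ are in general position. It can fail to exist for $n=m+1$ without that assumption, and for $n=m+2$ even with it (Theorem 4).

**Tools of the Analysis.**

1. The *cells* of a sign pattern. Prescribing signs confines each row of $R$ to a cone, independently of the other rows.

2. The factorization of the determinant on the lattices spanned by these cones.

3. A dichotomy for each factor. A factor of constant sign is smallest at short vectors. A factor that changes sign takes the value 1, by a sieve argument.

Three limits of scope should be noted. First, we restrict only the final tableau, and do not require the intermediate ones to obey Glover's lexicographic and nonnegativity rules. Second, we add no variables and no derived constraints. Third, we claim nothing about the number of steps taken by the escalation itself.

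Proofs are collected in Appendix I, and earlier work is discussed in Appendix II.

## I. Bounding Transformations and Sign Patterns.

An escalation step takes a violated constraint and raises the variable with the positive coefficient by the least integer amount that satisfies it. The following familiar fact shows what a bounding transformation accomplishes.

**Lemma 1.** Let $R$ be a unimodular bounding transformation. Suppose that (1) has a feasible integer point, and that the optimal solutions of its linear relaxation form a nonempty bounded set. Then $z=wR^{-1}$ is bounded below on the feasible region, and escalation from any integer lower bound ends at an optimal solution of (1).

The definition of a bounding transformation does not involve $c$, so one $R$ serves every right-hand side that meets these conditions. It involves only the signs of $Rb$ and $RA$, and we therefore study signs in general.

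Let $E$ be an integer matrix with $m$ rows that contains the identity among its columns. In our application $E=(b\;\;A\;\;I)$. Let the integer $\Delta$ bound the entries of $E$ in absolute value, and put $\Gamma=(m\Delta)^m$. We write $\|r\|$ for the largest absolute value of a component of $r$.

A *pattern* is an array $\Sigma$ of symbols $+,0,-$ with the shape of $E$. A matrix $R$ *attains* $\Sigma$ if the signs of $RE$ are given by $\Sigma$. This says that row $i$ of $R$ lies in the *cell*

$$K_i=\{r\in\mathbb R^m:\ \text{the signs of } rE \text{ are those in row } i \text{ of }\Sigma\}.$$

We assume throughout that the cells are nonempty. Each $K_i$ is a convex cone, open in its linear span. Let $L_i$ be the lattice of integer points in that span, and let $d_i$ be its rank. We use three elementary facts.

(F1) The closure $\overline K_i$ is a pointed cone. By Cramer's rule, the primitive integer vectors on its extreme rays have norm at most $\Gamma$. We call them the *generators*.

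(F2) The lattice $L_i$ has a basis $u_{i1},\dots,u_{id_i}$ of vectors of norm at most $m\Gamma$. Such a basis lies in the closed parallelepiped on any $d_i$ independent generators.

(F3) If $p$ is an integer point of $K_i$, $y\in L_i$, and $t>m\Delta\|y\|$, then $tp+y\in K_i$. This holds because each nonzero component of $pE$ has absolute value at least 1.

Write row $i$ of $R$ in the basis of (F2). Then $\det R$ becomes a polynomial $D$ with integer coefficients in the coordinates. These coefficients are the values of the determinant at tuples of basis vectors. Hence their greatest common divisor is 1 exactly when the following condition holds.

> **(P)** For every prime $p$, some matrix with $i$th row in $L_i$ for all $i$ has determinant not divisible by $p$.

**Lemma 2.** Assume (P), and factor $D$ into irreducible polynomials over the integers. Each factor $F$ is a multilinear form in a nonempty group of the rows, and these groups partition the rows. If $\mu\ge m\Gamma$ and the arguments $r_i\in L_i$ of $F$ have norm at most $\mu$, then

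$$(2)\qquad |F(r)|\le(m\mu)^m.$$

## II. The Determinant on a Product of Cells.

Call a factor *indefinite* if it takes both positive and negative values as its rows range over their cells. Otherwise call it *definite*.

**Lemma 3.** A definite factor does not vanish on the product of its cells. Its least absolute value at integer points of these cells is attained at points of norm at most $m\Gamma$.

For an indefinite factor we fix all rows but one, leaving a linear form in the remaining row. We want that form to change sign on its cell and to have coprime coefficients. The next lemma supplies coprimality at the cost of a small perturbation.

**Lemma 4.** There is an absolute constant $\kappa$ with the following property. Let $f_1,\dots,f_d\in\mathbb Z[x_1,\dots,x_N]$ have degree at most one in each variable, and no common divisor other than $\pm1$. Suppose that $|f_l|\le H$ on $\{0,\dots,W\}^N$ for all $l$, where $H\ge2$ and $W$ is a positive integer with

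$$W\ge\kappa(N+1)(N+\log H)^2.$$

Then the values $f_1(x),\dots,f_d(x)$ have greatest common divisor 1 at some $x\in\{0,\dots,W\}^N$.

**Lemma 5.** An indefinite factor takes the value 1 at integer points of its cells of norm at most $(2m\Delta)^{O(m^4)}$.

Together these lemmas give the criterion.

**Theorem 1.** A pattern with nonempty cells is attained by a unimodular matrix if and only if

(i) condition (P) holds, and

(ii) every definite factor takes the value $\pm1$ at integer points of its cells of norm at most $m\Gamma$.

In that case the pattern is attained by a unimodular matrix with entries of absolute value at most $(2m\Delta)^{O(m^4)}$.

When no factor is definite, the only obstructions are congruences. For example, suppose $\Sigma$ has no zeros. Then every $L_i$ is $\mathbb Z^m$, and $D$ is the ordinary determinant, which is irreducible. If some singular real matrix attains $\Sigma$, Lemma 3 shows that $D$ is indefinite. A unimodular matrix then attains $\Sigma$ as well.

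## III. Deciding Whether the Form Exists.

The bound in Theorem 1 makes $R$ itself a short certificate. Thus, for any property of the signs of $RE$ that can be tested in polynomial time, the question whether some unimodular $R$ produces it belongs to NP. Examples are lexicographic negativity of the tableau, a prescribed number of columns in the bounding form, and at most two nonzero entries in each column.

**Theorem 2.** It is NP-complete to decide whether given $b$ and $A$ admit a unimodular bounding transformation. This remains true when $b\ge0$, $A$ contains the identity, and a rational bounding transformation of determinant 1 is part of the input.

The last clause shows that integrality alone is enough to make the problem hard. The hardness disappears when the number of variables is fixed.

**Theorem 3.** For each fixed $m$ there is a polynomial-time algorithm that finds, among all unimodular $R$ with $Rb\ge0$, one that maximizes the number of columns of $RA$ having at most one positive entry.

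## IV. The Number of Columns That Can Be Accommodated.

We next ask how many constraints can be brought into the form whatever their coefficients. Here $A$ may be any selection of the constraints of a larger problem. We say that $(b\;\;A)$ is in *general position* if every $m$ of its columns are linearly independent.

**Theorem 4.** Let $(b\;\;A)$ have rank $m$.

(a) If $m\le2$ or $n\le m$, a unimodular bounding transformation exists.

(b) If $n=m+1$ and $(b\;\;A)$ is in general position, one exists.

(c) For each $m\ge3$ there is an example with $n=m+1$ that has a real bounding transformation but no unimodular one.

(d) For each $m\ge3$ there is an example in general position with $n=m+2$ that has no real bounding transformation.

If we may choose which constraints to include, we can always take half of them. For fixed $m\ge3$ no larger fraction can be promised.

**Lemma 6.** For every $b$ and $A$, some unimodular $R$ with $Rb\ge0$ leaves at least $n/2$ columns of $RA$ with at most one positive entry. For $m\ge3$ and even $n$, there is an $A$ for which no nonsingular $R$ does this for more than $n/2+m(m-1)$ columns.

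## V. Example Problems.

**Problem 1.** The first example of [10] has the table

$$\begin{array}{r|rrr|rrr}
-10&8&2&9&1&0&0\\
-14&11&2&6&0&1&0\\
-21&9&7&3&0&0&1\\ \hline
0&12&14&10&0&0&0
\end{array}$$

whose upper part is $(-b\;\;A)$ and whose last row is $(b_0\;\;c)$. All six constraints can be brought into the form at once:

$$\begin{array}{r|rrr|rrr}
-1&9&-1&30&5&-2&-1\\
0&-1&-4&-33&-7&5&0\\
-1&-7&3&-15&-2&0&1\\ \hline
0&12&14&10&0&0&0
\end{array}$$

The right-hand block is $R$. It has determinant 1 and a nonnegative inverse, so escalation may start at $z=0$. It ends at $z=(25,10,27)$, which is $w=(1,0,2)$. The same upper table serves for any other right-hand sides of the first three constraints.

**Problem 2.** Let

$$b=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad A=\begin{pmatrix}1&-1&1&-1\\1&-1&-1&1\\1&1&1&1\end{pmatrix}.$$

The rows $(1,1,0)$, $(1,-1,0)$, $(-1,0,1)$ form a bounding transformation of determinant $-2$. Its pattern confines the first two rows to lines whose lattices coincide modulo 2, so (P) fails. The proof of Theorem 4(c) shows that no other pattern helps.

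**Problem 3.** Let $m=2$, and let the cells be $K_1=\{(x,y):0<y<x\}$ and $K_2=\{(x,y):0<-x<y\}$. Condition (P) holds. The determinant is definite, and its least value at integer points is 5, so the pattern is not attained by a unimodular matrix. If $K_2$ is replaced by $-K_1$, the determinant becomes indefinite. The rows $(2,1)$ and $(-3,-1)$ then give the value 1.

Our method depends on each row of $R$ being restricted separately. It does not cover sign conditions on $R^{-1}$, such as the condition $R^{-1}\ge0$ that holds when only row subtractions are used. We leave that case open.

## APPENDIX I

**Proof of Lemma 1.** Suppose the column $a$ has no positive entry outside position $i$. If $za\ge\gamma$, $z'a\ge\gamma$ and $z_i\le z'_i$, then $\min(z,z')\,a\ge za\ge\gamma$, where the minimum is componentwise.

Hence, if $z$ is a recession direction of the transformed relaxation, so is $\min(z,0)$. This direction has nonpositive cost because $Rb\ge0$. It must be zero, since the optimal set is bounded. Thus all recession directions are nonnegative, and $z$ is bounded below.

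Now let $z\le z^*$, where $z^*$ is a feasible integer point, and suppose $za<\gamma$ for some constraint. Then $a$ has a positive entry $a_i$, and $(z_i^*-z_i)a_i\ge\gamma-za$. The escalation step therefore preserves $z\le z^*$. So the process stops at a feasible integer point lying below all others. This point is optimal because $Rb\ge0$. ∎

**Proof of Lemma 2.** By (P), no factor is constant. The polynomial $D$ is homogeneous of degree one in the coordinates of each row. Factors of a homogeneous polynomial are homogeneous, so exactly one factor involves a given row, and it is linear in that row.

The product of the factors other than $F$ takes a nonzero integer value at some tuple of basis vectors. Complete the arguments of $F$ by that tuple. Then $|F(r)|$ is at most the absolute value of a determinant with entries bounded by $\mu$, which gives (2). ∎

**Proof of Lemma 3.** Change the sign of $F$ so that $F\ge0$ on the product of the closed cells. Expanding by multilinearity gives

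$$(3)\qquad F(h+h')\ge F(h)$$

for any tuples $h,h'$ in that product.

Since $F\ne0$, some tuple $g$ of generators has $F(g)>0$. If $r_i\in K_i$ for each $i$, then $r_i-\varepsilon g_i\in K_i$ for small $\varepsilon>0$. So $F(r)\ge F(\varepsilon g)>0$ by (3).

Now let the $r_i$ be integer points. By Carathéodory's theorem, $r_i=\sum_l\lambda_lg_{il}$ with at most $m$ generators $g_{il}$ and all $\lambda_l>0$. Put

$$h_i=\sum_l(\lambda_l-\lceil\lambda_l\rceil+1)\,g_{il}.$$

This is an integer vector of norm at most $m\Gamma$, and $r_i-h_i\in\overline K_i$. It is a strictly positive combination of the same generators as $r_i$, so it lies in $K_i$. Hence $0<F(h)\le F(r)$ by (3). ∎

**Proof of Lemma 4.** We use Iwaniec's theorem [13]: for an absolute constant $\kappa_0$ and every integer $G\ne0$, any $\lceil\kappa_0\log^2(2|G|)\rceil$ consecutive integers include one that is coprime to $G$.

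For $0\le t\le N$, regard the $f_l$ as polynomials in $x_{t+1},\dots,x_N$. Let $\mathcal F_t\subset\mathbb Z[x_1,\dots,x_t]$ be the family of all their coefficients. No $\mathcal F_t$ has a common divisor other than $\pm1$, since such a divisor would divide every $f_l$. For $t\ge1$, the members of $\mathcal F_t$ have the form $\alpha x_t+\beta$, and these $\alpha$ and $\beta$ make up $\mathcal F_{t-1}$.

We first find a nonzero polynomial $G_t\in\mathbb Z[x_1,\dots,x_{t-1}]$ in the ideal generated by $\mathcal F_t$. If two members give $\alpha\beta'-\alpha'\beta\ne0$, take

$$G_t=\alpha\beta'-\alpha'\beta=\alpha(\alpha'x_t+\beta')-\alpha'(\alpha x_t+\beta).$$

Otherwise all these expressions vanish. If some member had $\alpha\ne0$, its irreducible factor involving $x_t$ would then divide every member. So every $\alpha$ is zero, and we take any nonzero member as $G_t$. In both cases $G_t$ has degree at most two in each variable.

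We now assign values to $x_1,x_2,\dots$ in turn. After $x_t$ is assigned we require that

(a) the values of the members of $\mathcal F_t$ have greatest common divisor 1, and

(b) none of $G_{t+1},\dots,G_N$ has become the zero polynomial.

Both conditions hold for $t=0$. Suppose they hold for $t-1$, so that $G_t$ has a nonzero integer value $G$.

A prime that divides all values of $\mathcal F_t$ must divide $G$. For each prime $p$ dividing $G$, condition (a) for $t-1$ gives a member $\alpha x_t+\beta$ that is not identically zero modulo $p$. Thus $p$ excludes at most one residue of $x_t$. By the Chinese remainder theorem, there is an integer $a$ such that (a) holds whenever $x_t-a$ is coprime to $G$. Condition (b) excludes at most $2N$ further values of $x_t$.

Each value of a member of $\mathcal F_{t-1}$ is a signed sum of at most $2^N$ values of some $f_l$, taken with the unassigned variables equal to 0 or 1. Hence $|G|\le2\cdot4^NH^2$. For suitable $\kappa$, the interval from 0 to $\kappa(N+1)(N+\log H)^2$ therefore contains $2N+1$ disjoint blocks of the length required by Iwaniec's theorem. One of these blocks supplies an admissible $x_t$.

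Condition (a) for $t=N$ is the assertion. ∎

**Proof of Lemma 5.** Number the rows of the factor $F$ as $1,\dots,k$. We proceed in three steps.

*Step 1. There are an index $s$, integer points $p_i\in K_i$ for $i\ne s$, and integer points $p^+,p^-\in K_s$, all of norm $(2m\Delta)^{O(m^2)}$, such that*

$$F(p^+,p)>0>F(p^-,p).$$

Here the argument in position $s$ is written first.

By multilinearity there are tuples $g,g'$ of generators with $F(g)>0>F(g')$. In each cell choose $d_i$ independent generators, give each a weight of 1 or 2, and let $z_i$ be the weighted sum. Then $z_i\in K_i$ and $\|z_i\|\le2m\Gamma$. As a polynomial in the weights, $F(z)$ is nonzero and has degree at most one in each weight. We can therefore choose the weights so that $F(z)\ne0$.

For $0\le l\le k$ put

$$\psi_l(t)=F(z_1+tg'_1,\dots,z_l+tg'_l,\;z_{l+1}+tg_{l+1},\dots,z_k+tg_k).$$

This is an integer polynomial in $t$ with nonzero constant term. By (2), its coefficients are bounded by $J=2^m(2m^2\Gamma)^m$. At $t=J+2$, each $\psi_l$ is therefore nonzero and has the sign of its leading coefficient. In particular $\psi_0(t)>0>\psi_k(t)$.

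Choose $s$ with $\psi_{s-1}(t)>0>\psi_s(t)$. These two evaluations differ only in position $s$, and their arguments are the required points.

*Step 2. There are integer points $q_i\in K_i$, $i\ne s$, such that the linear form $\varphi=F(\,\cdot\,,q)$ has coprime coefficients on $L_s$ and satisfies $\varphi(p^+)>0>\varphi(p^-)$.*

Let $M=(2m\Delta)^{Cm^2}$. Here $C$ is an absolute integer constant, large enough that $M$ exceeds $m^2\Gamma$ and the norms in Step 1. Put $T=M^{4m}$. For integers $0\le x_{il}\le M$ define

$$q_i=Tp_i+y_i,\qquad y_i=\sum_lx_{il}u_{il}\qquad(i\ne s).$$

Then $\|y_i\|\le M^2$, so $q_i\in K_i$ by (F3).

Expand $F(p^\pm,q)$. The leading term is $T^{k-1}F(p^\pm,p)$, which has absolute value at least $T^{k-1}$. By (2), the other terms total at most

$$2^mT^{k-2}(mM^2)^m<T^{k-1}$$

in absolute value. So the two sign conditions hold for every choice of $x$.

The coefficients of $\varphi$ are $f_l(x)=F(u_{sl},q)$, and they have degree at most one in each variable. The variables $x_{il}$ differ from the coordinates of the $q_i$ by an integer translation. A common divisor of the $f_l$ would thus give a divisor of $F$ that does not involve row $s$. Since $F$ is irreducible and involves row $s$, that divisor is $\pm1$.

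Finally, $\|q_i\|\le M^{6m}$, so (2) gives $|f_l|\le H=M^{7m^2}$. There are $N\le m^2$ variables. Hence

$$\kappa(N+1)(N+\log H)^2=O(m^6\log^2M),$$

which is at most $M$ if $C$ is large enough. Lemma 4 with $W=M$ now supplies $x$.

*Step 3. The remaining row.*

Choose integers $\eta_l$ with $\sum_l\eta_lf_l=1$. We may take $|\eta_l|\le mH$, by reducing all but one of them modulo a nonzero $f_l$. Then $y=\sum_l\eta_lu_{sl}$ lies in $L_s$, and $\varphi(y)=1$.

The integer vector

$$v=|\varphi(p^-)|\,p^++\varphi(p^+)\,p^-$$

lies in $K_s$ and satisfies $\varphi(v)=0$. By (F3),

$$q_s=y+(m\Delta\|y\|+1)\,v$$

lies in $K_s$, and $F(q_s,q)=1$. All the vectors constructed have norm at most $M^{O(m^2)}=(2m\Delta)^{O(m^4)}$. ∎

**Proof of Theorem 1.** If a unimodular $R$ attains the pattern, then $D$ takes the value $\pm1$ at $R$. So (P) holds and every factor is $\pm1$ there. Lemma 3 gives (ii).

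Conversely, assume (i) and (ii). Choose the rows of each definite factor by (ii), and the rows of each indefinite factor by Lemma 5. The groups partition the rows, so these choices form a single matrix. It attains the pattern, has determinant $\pm1$, and obeys the stated bound. ∎

**Proof of Theorem 2.** Membership in NP follows from Theorem 1 with $E=(b\;\;A\;\;I)$.

For hardness we use the following problem, proved NP-complete by Lagarias [14]. Given rationals $\theta_1,\dots,\theta_k$, a rational $\varepsilon>0$ and a positive integer $Q$, decide whether there are integers $x_0,\dots,x_k$ with $1\le x_0\le Q$ and $|x_i-\theta_ix_0|\le\varepsilon$ for $1\le i\le k$. By adding integers to the $\theta_i$, we may assume they are positive.

Introduce two further variables $y,y'$, and consider

$$(4)\qquad -\varepsilon\le x_i-\theta_ix_0\le\varepsilon,\qquad 1\le x_0-y\le Q,\qquad y-y'=0,\qquad y-2y'=0.$$

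The equations force $y=y'=0$, so integer solvability is unchanged. There is always a rational solution, with $x_0=1$ and $x_i=\theta_i$.

Let $x$ be the row vector of all $d=k+3$ variables. After splitting the equations and clearing denominators, (4) consists of inequalities $x\alpha+\beta\le0$ in which $\alpha$ has exactly one positive and one negative entry.

Compute an integer $B$ that bounds $\|x\|$ for all real solutions. Adjoin the redundant inequalities $x\alpha-3B\le0$ for

$$(5)\qquad \alpha=\pm e_i,\quad\pm(e_i-e_l),\quad\pm(e_i-2e_l)\qquad(i\ne l),$$

where the $e_i$ are unit columns. Put $m=d+1$ and $b=e_m$. Let $A$ consist of the column $e_m$ and one column $\binom{\alpha}{\beta}$ for each inequality.

If $x$ solves (4), then $\begin{pmatrix}I&0\\x&1\end{pmatrix}$ is a bounding transformation of determinant 1. The rational solution gives the promised rational transformation. An integer solution gives a unimodular one.

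Conversely, let $R$ be a unimodular bounding transformation. The vector $Re_m$ is nonnegative and has at most one positive entry. After reordering the rows, we therefore have

$$R=\begin{pmatrix}U&0\\x&1\end{pmatrix}$$

with $U$ unimodular and $x$ integral. For each $\alpha$ in (5), the vector $U\alpha$ has at most one positive and at most one negative entry.

Let $v_i,v_l$ be two columns of $U$. The four vectors $v_i$, $v_l$, $v_i-v_l$, $v_i-2v_l$ have at most eight nonzero entries in all. At any position where $v_i$ or $v_l$ is nonzero, at least three of the four are nonzero. So $v_i$ and $v_l$ together occupy at most two positions.

If one column of $U$ occupied two positions, all columns would lie in those positions, contrary to $d\ge3$. Hence $U$ is a signed permutation matrix. The condition on $v_i-v_l$ makes all its signs equal.

It follows that $U\alpha$ has a positive entry for every inequality of (4). The last entry $x\alpha+\beta$ of the corresponding column of $RA$ must then be nonpositive. Thus $x$ is an integer solution of (4).

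Finally, the columns $\binom{e_i}{-3B}$ and $e_m$ form a unimodular matrix $S$. Replacing $(b\;\;A)$ by $S^{-1}(b\;\;A)$, and $R$ by $RS$, gives an equivalent instance in which $b=e_m$ and $A$ contains the identity. ∎

**Proof of Theorem 3.** Take $E=(b\;\;A\;\;I)$. For fixed $m$, the hyperplanes defined by its columns have polynomially many cells. These can be listed in polynomial time by linear programming, adding one hyperplane at a time. It therefore suffices to test each $m$-tuple of cells by Theorem 1, and to construct $R$ when the test succeeds.

Bases of the $L_i$ are computed by Hermite normal forms. The polynomial $D$ has at most $m^m$ coefficients, and (P) is a greatest common divisor computation. The form $D$ splits along a subset of the rows exactly when the corresponding matrix of its coefficients has rank one, so its factors can be found by trying all subsets. Definiteness is tested on the polynomially many tuples of generators.

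The integer points of $K_i$ are those of the pointed polyhedron obtained by replacing each condition $ra>0$ by $ra\ge1$, and each condition $ra<0$ by $ra\le-1$. In fixed dimension, the vertices of the integer hull of a rational polyhedron can be listed in polynomial time [4, 12].

For a definite factor, $|F|$ is linear and positive in each row on its cell. We can therefore replace the rows one at a time by vertices of these integer hulls without increasing $|F|$. Its least value is found by trying all tuples of vertices.

For an indefinite factor, we follow the proof of Lemma 5. In Lemma 4 we try $x_t=0,1,2,\dots$ until (a) and (b) hold. That proof shows that polynomially many trials suffice. ∎

**Proof of Theorem 4.** The case $m\le2$ is included in the proof of Lemma 6 below.

*Parts (a) and (b).* In (a) we may assume $n=m$, by adding a zero column if necessary. Regard $a_0=-b$ and the columns $a_1,\dots,a_n$ as linear forms on a lattice of rank $m$. We seek a basis on which $a_0$ is nonpositive and each other form is positive at most once. We use induction on $m$. For $m=1$, we choose the sign of the generator.

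Let $m\ge2$. If $a_0=0$, which can occur only in (a), replace it by any nonzero integer form. Let $L'$ be the sublattice where $a_0$ vanishes. The restrictions of $a_1,\dots,a_n$ to $L'$ satisfy the same hypothesis as before, with $m-1$ in place of $m$.

We claim that there are $j\ge1$ and $v\in L'$ with $a_i(v)<0$ for all $i\notin\{0,j\}$.

In (a), this holds because $m-1$ of the $m$ restrictions are independent.

In (b), choose a nonzero $v\in L'$ on which $a_1,\dots,a_{m-2}$ vanish. By general position, the three remaining restrictions are nonzero at $v$. After changing the sign of $v$ if necessary, two of them are negative. Let $a_j$ be the third. Now perturb $v$ rationally so that the independent forms $a_1,\dots,a_{m-2}$ also become negative, and scale it to an integer vector. This proves the claim.

Apply the induction hypothesis to $L'$, with $a_j$ in the role of $a_0$. Complete the resulting basis by a vector $y$ with $a_0(y)<0$, and add a large multiple of $v$ to $y$. Only $a_j$ can be positive on the new vector, and $a_j$ is nonpositive on all the other basis vectors.

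*Part (c).* Take Problem 2. For $m>3$, pad it with zeros and add the columns $e_4,\dots,e_m$. The real transformation displayed there extends by an identity block.

Suppose a unimodular bounding transformation exists. The first three coordinates $(x,y,t)$ of its rows generate $\mathbb Z^3$, and all have $t\ge0$. Their products with the first four columns are $t\pm(x+y)$ and $t\pm(x-y)$.

A triple with $t>0$ makes at least two of these products positive. A nonzero triple with $t=0$ makes at least one positive, and exactly one only if $x=\pm y$.

At least three triples are nonzero, and at least one has $t>0$. Only four positive products are allowed in all. So exactly three triples are nonzero, and two of them have $t=0$ and $x=\pm y$. The determinant of the three is then even, a contradiction.

*Part (d).* For $0\le j\le m+2$ put

$$a_j=(-1)^j(1,j,\dots,j^{m-1})^{\mathsf T}.$$

Let $b=-a_0$ and $A=(a_1\cdots a_{m+2})$. These columns are in general position.

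For a nonzero row $r$ we have $ra_j=(-1)^jP(j)$, where $P$ is a nonzero polynomial of degree less than $m$. For any index $j_0$,

$$\sum_{j=0}^{m+2}\binom{m+2}{j}(j-j_0)^2\,ra_j=0,$$

because, up to sign, this is a difference of order $m+2$ of a polynomial of lower degree. If $ra_j\le0$ for all $j\ne j_0$, then $P$ would have $m+2$ roots. So at least two of the products $ra_j$ are positive.

When $rb\ge0$, these products come from columns of $A$. A bounding transformation would therefore require $2m\le m+2$, which is false for $m\ge3$. ∎

**Proof of Lemma 6.** The case $m=1$ is immediate. For $m\ge2$ we may assume $b\ne0$, since otherwise we may replace it by any nonzero integer vector.

Choose a lattice basis with $r_1b=\dots=r_{m-1}b=0<r_mb$, such that $r_1a\ne0$ for every column $a$ not proportional to $b$. Change the sign of $r_1$, if necessary, so that $r_1a>0$ for at least half of these columns. Then subtract a large multiple of $r_1$ from each other row.

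Every column with $r_1a>0$ now has exactly one positive entry. Every column proportional to $b$ has at most one nonzero entry. When $m=2$, the columns with $r_1a<0$ also have at most one positive entry, so all columns are accommodated.

For the second assertion, take the columns $\pm(1,j,\dots,j^{m-1})^{\mathsf T}$ for $1\le j\le n/2$. If both members of a pair are accommodated, their images under $R$ lie in one of the $\binom m2$ coordinate planes. Any three vectors from different pairs are independent, so each plane contains at most two pairs. ∎

## APPENDIX II

### Earlier Results Compared

Lemma 1 is not new in substance. Its integer part is Glover's escalation argument [10, Lemma 5]. The corresponding theory of least elements over the reals is due to Cottle and Veinott [5].

Hidden sign structure has been studied for other classes of transformations. If only the signs of the variables may be changed, the task is essentially that of renaming a set of clauses as a Horn set, which Lewis [15] solved in polynomial time. Bixby and Cunningham [1] recognize hidden networks, and Chandru, Coullard and Wagner [3] prove hardness for a class of generalized networks. In those two papers the row operations are taken over a field, so no Diophantine equation arises.

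For $m=2$, the decidability of a given pattern follows from the work of Grunewald and Segal [11] on a quadratic equation with linear side conditions. We know of no earlier decision procedure or size bound for arbitrary patterns when $m\ge3$. In spirit, Theorem 1 resembles the theorem of Frank and Tardos [8], which replaces one vector by a short vector while preserving signs. Here $m$ vectors must be replaced together and must remain a lattice basis.

The indefinite case has three antecedents. For patterns without zeros, its qualitative content is close to Davenport's result [6] that $m-1$ given directions can be approximated by part of a lattice basis. Böttcher and Fukshansky [2] give sufficient conditions for a multilinear form to represent every integer, without restricting its arguments to cones. The existence of coprime values in Lemma 4 is an instance of the sieve of Ekedahl [7] and Poonen [17]. We need the explicit form proved above, based on [13], to keep the number of digits polynomial.

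The hardness in Theorem 2 comes from Lagarias [14]. Our part is the set of columns (5), which prevents any other change of basis from avoiding his problem.

The case $n=m$ of Theorem 4 is essentially the result of Wilmes that every full-rank integer lattice has a basis given by a reduced Laplacian matrix (see [16]). Our induction follows that idea, and part (b) carries it one column further. The vectors in part (d) are the standard moment-curve form of a construction of Gale [9].
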